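# The Hong–Kung I/O Bound for Exact Softplus Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a directed acyclic graph of in-degree at most $\Delta$. Place a softplus neuron at each non-input vertex, with edge weights whose square-free products are linearly independent over $\mathbb Q$. Square roots of distinct primes qualify. We prove that a bounded deterministic real-arithmetic program over $+,-,\times,\div,\exp,\log$ that computes this network exactly with an $M$-word cache makes at least $M(\pi_G(4\Delta M)/(2\Delta+6)-1)$ transfers. Here $\pi_G$ is the Hong–Kung partition number. The program is not assumed to follow $G$ or to form any internal value of the network. Partition bounds for pebbling a graph therefore become lower bounds for an explicit function. They are tight for the butterfly, matrix-product, and stencil graphs.

The proof counts logarithms by a valuation, whose rank within an epoch is limited by transcendence degree. The same count gives the tight bound $\Theta(nd+n^2d^2/M)$ for exact attention with softplus in place of the exponential, when $n,d\ge2$ and $M\ge d^2$. For tanh and logistic networks with the same weights, under a matching condition on $G$, we prove the dominator bound with an additive logarithmic loss in arithmetic intensity.

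## 1 Introduction

Let $G$ be a finite directed acyclic graph without parallel edges or isolated vertices. Its sources are *inputs*, and its other vertices form the set $N$ of *neurons*. For edge weights $w_{av}$, arbitrary real biases $\theta_v$, and an activation $\sigma$, put $h_a=x_a$ at each input and

$$
u_v=\theta_v+\sum_{a\to v}w_{av}h_a,\qquad h_v=\sigma(u_v)\qquad(v\in N).\tag{1}
$$

The function $f_G$ maps $x$ to the values $h_v$ at the sinks. The softplus activation is $\sigma(u)=\log(1+e^u)$. Call the weights *generic* if their products over distinct edge sets, including the empty set, are linearly independent over $\mathbb Q$. Almost all weights are generic, and square roots of distinct primes are an explicit choice [Bes40].

A *dominator* of a vertex set meets every path from an input to that set, possibly at an endpoint. A *$B$-partition* is an ordered partition of the vertices with no edge from a later part to an earlier one. Each part must have a dominator of size at most $B$, and at most $B$ vertices with no successor in the part. Let $\pi_G(B)$ be the least number of parts. Let $U_G(B)$ be the largest size of a set with a dominator of size at most $B$.

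Hong and Kung proved that pebbling $G$ with $M$ fast words takes at least $M(\pi_G(2M)-1)$ transfers [HK81]. This is a statement about a graph, and the same function may have a much cheaper graph. For example, if $\sigma$ is the identity, then $f_G$ is affine, and its cost is bounded in terms of the numbers of inputs and outputs, however deep $G$ is.

Mausberg [Mau] obtained a bound with no prescribed graph for exact softmax attention, by counting algebraically independent Jacobian entries. That count allows $4M^2$ generators for every $M$ transfers. For a softplus network it gives at most $|N|/(4M)$, whatever the shape of $G$. It also stops growing once $|N|$ exceeds the number of Jacobian entries. We recover the whole partition bound, up to constants depending on the in-degree.

**Theorem 1.1 (Softplus networks).** *Let $G$ have in-degree at most $\Delta$ and generic weights, and let $\sigma$ be softplus. Every bounded deterministic program over $+,-,\times,\div,\exp,\log$ in the model of Section 2 that computes $f_G$ exactly on a nonempty open set satisfies*

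$$
\mathrm{IO}\ \ge\ M\left(\frac{\pi_G(4\Delta M)}{2\Delta+6}-1\right).\tag{2}
$$

The program may depend arbitrarily on $G$, the weights, and $M$. Weights are program constants and cost no transfers. Cancellation, recomputation, sign tests, and any finite amount of work are allowed.

**Corollary 1.2 (Three classical bounds).** *For generic softplus networks and $M$ above a sufficiently large constant, the optimal cost among these programs is:*

1. *$\Theta(n\log n/\log M)$ for the butterfly on $n$ inputs, if $M\le n$;*
2. *$\Theta(n^3/\sqrt M)$ for the $n\times n$ matrix-product graph, if $M\le n^2$;*
3. *$\Theta(n^\delta(1+T/M^{1/\delta}))$ for $T\ge1$ steps of the nearest-neighbour stencil on a torus of side $n$ and fixed dimension $\delta$, if $M\le c_\delta n^\delta$ for a suitable $c_\delta>0$.*

Appendix A specifies the graphs. The method also applies to attention. For $Q,K,V\in\mathbb R^{n\times d}$ with rows $q_i,k_j,V_j$, define

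$$
h_{ij}=\log\bigl(1+e^{q_i\cdot k_j}\bigr),\qquad Y_i=\frac{\sum_jh_{ij}V_j}{\sum_jh_{ij}}.\tag{3}
$$

**Theorem 1.3 (Softplus attention).** *Let $n,d\ge2$ and $M\ge d^2$. Every program in the same model that computes (3) exactly on a nonempty open set satisfies*

$$
\mathrm{IO}\ \ge\ \frac19\left(nd+\frac{n^2d^2}{M}\right).
$$

*Blocking attains this bound within an absolute constant.*

For softmax, [Mau] obtains the factor $d^2$ only under a restriction on the exponential arguments. Theorem 1.3 needs no such restriction, but it concerns a different kernel. Our last theorem treats networks that can be evaluated without logarithms.

**Theorem 1.4 (Tanh and logistic networks).** *Let $\sigma(u)=g(e^u)$, where $g$ is a nonconstant real rational function with no positive pole. Suppose that the weights are generic and that each neuron can be assigned one of its predecessors, with no vertex assigned twice. Every program in the same model that computes $f_G$ exactly on a nonempty open set satisfies*

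$$
\mathrm{IO}\ \ge\ M\left(\frac{|N|}{U_G(2M)+4M+6M\lceil\log_2|N|\rceil}-1\right).
$$

Thus parts 2 and 3 of Corollary 1.2 also hold for these activations when $\sqrt M\ge\log n$ and $M^{1/\delta}\ge\log(nT)$, respectively.

The obstacle in these proofs is that exponentials can be shared among epochs. The identity $e^u=e^{u-p}e^p$ lets a program obtain $e^u$ although no epoch knows $u$. The prefix in [Mau, Section 6] shares exponentials in this way. We show that $\log(1+e^u)$ cannot be shared cheaply. A correct program must express $1+e^u$ multiplicatively through the values at its exponential and logarithm gates. We choose a valuation under which many functions $1+e^{u_v}$ vanish to independent orders. Each epoch contributes at most $2M$ of these orders, apart from those of neurons for which it has a suitable exponent of its own. Those neurons have a small dominator.

**Prior work.** The dominator method was introduced in [HK81]. Bilardi, Scquizzato, and Silvestri [BSS17] survey its uses and distinguish bounds for graphs from bounds for problems. Bounds for convolutional layers such as [DD18] fix the operations to be performed. Strassen's algorithm [Str69] and the tree-evaluation algorithm of Cook and Mertz [CM24] show how algebraic rearrangement can defeat bounds derived from a natural graph. Blocki, Ren, and Zhou [BRZ18] transfer red–blue pebbling bounds to all algorithms when the gate is a random oracle. We know of no earlier theorem that transfers the partition bound of a general graph to an explicit function without an oracle.

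For attention, the blocking schedule is due to [DFE+22], and Saha and Ye [SY24] prove a matching bound for programs that compute the scores. From [Mau] we take the machine, the open execution path, and the rank bound for linear score mixtures. Our containment lemma extends [Mau, Lemma 5.4] in the manner of Risch's structure theorem [Ris79], using Ax's theorem [Ax71]. Section 7 iterates the Hessian-rank argument of Abelson [Abe80].

## 2 The machine and its exponents

We use the machine of [Mau, Section 2], with an added instruction for the logarithm of a positive number. It has $M$ fast real registers and unbounded slow memory. Inputs start in slow memory, and outputs must be stored at separate slow addresses. Each scalar load or store costs one transfer, and $\mathrm{IO}$ is the worst-case total.

Registers support $+,-,\times,\div,\exp,\log$, copies, and sign tests. Constants are arbitrary reals independent of the input. Addresses come from discrete control, with no conversion of reals to integers. *Bounded* means that the number of instructions has a finite worst-case bound.

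As in [Mau, Lemma 2.1], some execution path is followed on a nonempty connected open set $\mathcal O$, where all its values are analytic. Indeed, each of the finitely many tests is either identically zero or has constant sign on a smaller open set. Fix this path. Let it make $I$ transfers, and cut it into $m$ *epochs* of at most $M$ transfers, so that

$$
M(m-1)\le I\le Mm.\tag{4}
$$

Let $\mathcal M$ be the fraction field of the analytic functions on $\mathcal O$, and put $\Bbbk=\mathbb R(x)$. The *closure* of a subfield is its relative algebraic closure in $\mathcal M$. Unless another field is named, spans and linear independence of functions are taken over $\mathbb Q$ and modulo additive constants.

For analytic functions $b_1,\dots,b_r$, let $P_j$ be the span of the first $j$. Let $F_j$ be the closure of $\Bbbk(b_i,e^{b_i}:i\le j)$, and write $P=P_r$, $F=F_r$. The sequence is a *tower* if it is linearly independent and each index $j$ has one of two types:

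- *exponential*: $b_j\in F_{j-1}$, and we put $y_j=e^{b_j}$;
- *logarithmic*: $e^{b_j}\in F_{j-1}$, and we put $y_j=b_j$.

The *level* of a nonzero $p\in P$ is the least $j$ with $p\in P_j$. We give $p$ the type of its level. Then $p\in F_{j-1}$ in the exponential case, and $e^p\in F_{j-1}$ in the logarithmic case. Replacing $b_j$ by another element of level $j$ preserves all the spaces, fields, and types.

**Lemma 2.1 (Towers).** *The $y_j$ form a transcendence basis of $F$ over $\Bbbk$. In particular, no index has both types. For every $\mathbb Q$-linear map $\psi:P\to\mathbb Q$, there is a derivation $D_\psi$ of $F$ over $\Bbbk$ with*

$$
D_\psi p-\frac{D_\psi e^p}{e^p}=\psi(p)\qquad(p\in P).\tag{5}
$$

*If $\psi$ vanishes on $P_j$, then $D_\psi$ vanishes on $F_j$.*

*Proof.* Ax's theorem [Ax71, Theorem 3] states that $\ell$ linearly independent analytic functions and their exponentials generate a field of transcendence degree over $\mathbb R$ at least $\ell$ plus their Jacobian rank. Let there be $n_0$ inputs. Adjoin functions $c_ix_i$ to the $b_j$, choosing nonzero reals $c_i$ that preserve linear independence. The resulting field has degree at least $r+2n_0$. Removing the functions $e^{c_ix_i}$ shows that $F$ has degree at least $r$ over $\Bbbk$. Since $F$ is algebraic over $\Bbbk(y_1,\dots,y_r)$, the first assertion follows.

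Given $D_\psi$ on $F_{j-1}$, equation (5) for $b_j$ prescribes $D_\psi y_j$. This determines a unique extension to $F_j$. Equation (5) is linear in $p$, and the last assertion follows by induction. □

The *exponent* of an exponential gate is its argument. The exponent of a logarithm gate is its result. List the exponents of the path in execution order, and delete each one that lies in the span of earlier ones. By induction, all values computed before the gate of the $j$th retained exponent lie in $F_{j-1}$. The retained exponents therefore form a tower. From now on, $P_j$ and $F_j$ refer to this tower.

Let $L_t$ be the span of all exponents in epoch $t$, including deleted ones. Each $L_{\le t}=L_1+\dots+L_t$ is one of the spaces $P_j$. Let $E_t$ be the closure of the field generated over $\mathbb R$ by the values held in registers during epoch $t$. It contains $p$ and $e^p$ for every $p\in L_t$.

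**Lemma 2.2 (One epoch).** *We have $\operatorname{trdeg}_{\mathbb R}E_t\le2M+\dim L_t$. The gradients of the elements of $E_t$ span at most $2M$ dimensions over $\mathcal M$.*

*Proof.* The epoch starts with at most $M$ values and loads at most $M$ more. The chain rule gives the gradient bound. Arithmetic does not enlarge a field. If a gate's exponent is in the span of earlier exponents of the same epoch, its result is algebraic over earlier values. Every other gate raises the dimension of that span by one and the transcendence degree by at most one. □

## 3 The exponents forced by a network

In this section $\sigma$ is softplus, the weights are generic, and the path computes $f_G$. Put $\chi_v=e^{u_v}$ and $s_v=\sigma'(u_v)=\chi_v/(1+\chi_v)$. Let $\mathcal N$ be the span of the $u_v$ and $h_v$ for $v\in N$.

**Lemma 3.1 (Independence).** *The functions $u_v,h_v$, listed in topological order, form a tower. Hence all $\chi_v$ and $h_v$, for $v\in N$, are algebraically independent over $\Bbbk$.*

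*Proof.* Assume the statement for the neurons before $v$. Suppose that $u_v$ is, up to a constant, a rational combination of their $u_b$ and $h_b$. The inputs and earlier $h_b$ are algebraically independent, so we may compare coefficients of $h_a$ for a predecessor $a$ of $v$. This expresses $w_{av}$ as a rational combination of $1$ and other weights, contrary to genericity. Thus $u_v$ extends the tower, and $\chi_v$ is transcendental over the preceding field.

A rational dependence of $h_v$ on $u_v$ and earlier terms would give $(1+\chi_v)^i=\lambda\chi_v^j$, with integers $i>0$ and $j$, and $\lambda$ in that field. This contradicts transcendence. □

For $p\in\mathcal N$, write $[z]p$ for the coefficient of the basis element $z$. Form the *split graph*, whose nodes are the inputs and the functions $u_v,h_v$. It has an edge $h_a\to u_v$ of weight $w_{av}$ for each edge of $G$, and an edge $u_v\to h_v$ of weight $s_v$ for each neuron. The $s_v$ are algebraically independent over $\mathbb R$. With genericity, this gives:

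$$
\text{Distinct edge sets of the split graph have }\mathbb Q\text{-linearly independent weight products.}\tag{6}
$$

In (6) the empty product $1$ is included, and constants are not factored out.

**Lemma 3.2 (Forced exponents).**

1. *$\mathcal N\subseteq P$.*
2. *Suppose that $p\in\mathcal N\cap P_j$ and $[z']p\ne0$. Every non-input node with a path of positive length to $z'$ belongs to $P_j$.*
3. *Nonzero rational combinations of the $u_v$ are exponential. Nonzero rational combinations of the $h_v$, $v\in N$, are logarithmic.*

*Proof.* Temporarily append a direct evaluation of the network to the path, so that the extended tower spans $\mathcal N$. Equation (5) gives

$$
D_\psi u_v=\sum_{a\to v}w_{av}D_\psi h_a,\qquad
D_\psi h_v=\psi(h_v)+s_v\bigl(D_\psi u_v-\psi(u_v)\bigr).
$$

Inputs have derivative zero. Expanding, we obtain

$$
D_\psi p=\sum_{v\in N}\psi(h_v)\,[h_v]p+\sum_{\alpha:z\to z'}\pm\,\psi(z)\,[z']p\;\operatorname{wt}(\alpha).\tag{7}
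$$

The second sum is over paths of positive length that start at non-input nodes. The sign is negative when $z$ is a $u$-node. By (6), if $D_\psi p$ is a rational constant, then it equals the first sum, and every coefficient in the second sum is zero.

Let $\psi$ vanish on the original space $P$. Then $D_\psi$ kills each output $h_o$. By (7), $\psi$ vanishes on $h_o$ and on every non-input node with a path to it. Thus every such $\psi$ vanishes on $\mathcal N$, which proves part 1. For part 2, apply the same reasoning to $p$ and to every $\psi$ vanishing on $P_j$.

For part 3, let $p$ have level $j$, and choose $\psi$ vanishing on $P_{j-1}$ with $\psi(p)=1$. By (5), $D_\psi p$ is $0$ if $j$ is exponential and $1$ if $j$ is logarithmic. The first sum in (7) is $0$ for a combination of the $u_v$, and $1$ for a combination of the $h_v$. □

**Lemma 3.3 (Rank and dominators).** *Let $R\subseteq\mathcal N$ be a subspace whose gradients span at most $\rho$ dimensions over $\mathcal M$. If $Z\subseteq N$ and the map $p\mapsto([u_v]p)_{v\in Z}$ sends $R$ onto $\mathbb Q^Z$, then $Z$ has a dominator of size at most $\rho$.*

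*Proof.* Otherwise Menger's theorem gives $\rho+1$ vertex-disjoint paths from inputs to a set $Z_0\subseteq Z$. Choose $p_v\in R$, for $v\in Z_0$, whose coefficients on the nodes $u_{v'}$, $v'\in Z_0$, form the identity matrix. Consider their Jacobian minor with respect to the starting inputs.

The derivative of a node with respect to an input is the sum of the weights of the paths between them. By Cauchy–Binet and the Lindström–Gessel–Viennot formula [GV85], the minor is a rational combination of the weights of vertex-disjoint path systems from those inputs. Distinct systems have distinct edge sets. The chosen system, ending at the nodes $u_v$, has coefficient $\pm1$. By (6), the minor is nonzero, a contradiction. □

## 4 A valuation count for logarithms

We use three standard facts about valuations [EP05]. The variables of a rational function field may be assigned $\mathbb Q$-independent values in an ordered group, giving a valuation trivial on the base field. A valuation extends to every algebraic extension, with the same $\mathbb Q$-span of values. An extension of transcendence degree $\ell$ raises the dimension of that span by at most $\ell$.

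The next proposition applies to any execution path. Let $X$ and $A$ be disjoint finite index sets. Suppose that the functions $u_v,h_v$, for $v\in X\cup A$, are linearly independent elements of $P$, with $e^{h_v}=1+\chi_v$ and $\chi_v=e^{u_v}$. Define

$$
\begin{aligned}
S&=\operatorname{span}\{u_v\ (v\in X),\ h_a\ (a\in A)\},&\tau(v)&=\min\{t:h_v\in L_{\le t}\},\\
\Bbbk_A&=\Bbbk(h_a:a\in A),&\Bbbk_t&=\Bbbk_A(\chi_v:v\in X,\ \tau(v)<t).
\end{aligned}
$$

**Proposition 4.1 (Counting logarithms).** *Assume that nonzero rational combinations of the $u_v$, $v\in X\cup A$, are exponential, and that those of the $h_a$, $a\in A$, are logarithmic. Assume also that $u_v\in\Bbbk_A$ for $v\in X$. Then*

$$
|X|\le\sum_{t=1}^m\left(\operatorname{trdeg}(E_t\Bbbk_t/\Bbbk_t)-\dim\frac{L_t+S}{S}\right).\tag{8}
$$

*Proof.* **The valuation.** A subspace of $P$ has as many distinct levels as its dimension. Replace tower elements, preserving levels, so that each of the spaces

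$$
\operatorname{span}\{u_v:v\in X\},\qquad\operatorname{span}\{u_v:v\in X\cup A\},\qquad\operatorname{span}\{h_a:a\in A\}
$$

is spanned by tower elements. This is possible because the first space lies in the second, and the levels of the second and third have different types. Replace only the elements at these levels. Let $J$ be the set of indices $j$ with $b_j\notin S$. No logarithmic index in $J$ has been replaced.

A transcendence basis of $F$ over $\Bbbk_A$ consists of the $1+\chi_v$ for $v\in X$, the $\chi_a$ for $a\in A$, and the $y_j$ at unreplaced indices. Give these elements positive, $\mathbb Q$-independent real values, except for the logarithmic $y_j$. Extend the ordered group lexicographically for those elements, in order of $j$. Each receives a negative value below every rational combination of the reals and the earlier logarithmic values. Extend the resulting valuation $\nu$, trivial on $\Bbbk_A$, to $F$.

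We have $\nu(\chi_v)=0$ for $v\in X$, and $\nu(1+\chi_a)=0$ for $a\in A$. Also $S\subseteq\Bbbk_A$. Therefore

$$
\nu(e^s)=0,\qquad\nu(s)\ge0\qquad(s\in S).\tag{9}
$$

Put $\varepsilon_v=\nu(1+\chi_v)$ for $v\in X$, and $\gamma_j=\nu(y_j)$ for $j\in J$. At the replaced indices in $J$, the $\gamma_j$ are an invertible rational transform of the $\nu(\chi_a)$. Hence the $\varepsilon_v$ and $\gamma_j$ form a basis of the $\mathbb Q$-span $\Gamma$ of all values. Define

$$
\Gamma_j=\operatorname{span}\{\varepsilon_v\ (v\in X),\ \gamma_i\ (i\in J,\ i\le j)\}.
$$

Every element of $F_j$ is algebraic over the field generated over $\Bbbk_A$ by the corresponding $1+\chi_v$ and $y_i$. Consequently $\nu(F_j^\times)\subseteq\Gamma_j$.

**Markers.** Each $p\in P\setminus S$ has the form

$$
p=s+cb_j+p',\qquad s\in S,\quad j\in J,\quad c\in\mathbb Q\setminus\{0\},\quad p'\in P_{j-1}.
$$

Call $j$ its *reduced level*. If $j$ is exponential, then (9) gives $\nu(e^p)\in c\gamma_j+\Gamma_{j-1}$. If $j$ is logarithmic, then $\gamma_j$ is below all of $\Gamma_{j-1}$, and (9) gives $\nu(p)=\gamma_j$. Define the *marker* of $p$ to be $\nu(e^p)$ in the first case and $\nu(p)$ in the second. It lies in $\Gamma_j\setminus\Gamma_{j-1}$.

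**One epoch.** Let $\Gamma^{(t)}$ be the span of the values of $E_t\Bbbk_t$. It contains the $\varepsilon_v$ with $\tau(v)<t$, which form a basis for the values of $\Bbbk_t$. Choose $\dim((L_t+S)/S)$ elements of $L_t$ with distinct reduced levels. Their markers also lie in $\Gamma^{(t)}$.

Each quotient $\Gamma_j/\Gamma_{j-1}$ has dimension at most one. We can therefore complete these $\varepsilon_v$ and markers to a basis of $\Gamma^{(t)}$ such that each $\Gamma^{(t)}\cap\Gamma_j$ is spanned by the basis vectors it contains. Call the added vectors *spare*. By the transcendence-degree bound, their number is at most the $t$th summand in (8).

**Induction along the path.** Let $\phi:\Gamma\to\mathbb Q^X$ kill every $\gamma_j$ and send the $\varepsilon_v$ to the standard basis. Let $W$ be the span of the images of all spare vectors from all epochs. We claim that

$$
\phi(\nu(e^p))\in W\qquad(p\in P_j).\tag{10}
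$$

The left side is linear in $p$, so it suffices to treat $b_j$, assuming the claim for $P_{j-1}$. It is zero if $b_j\in S$, or if $j\in J$ is exponential.

Otherwise $b_j$ is the result of a logarithm gate in some epoch $t$. Its argument $e^{b_j}$ belongs to $E_t\cap F_{j-1}$. The value of this argument is thus a combination of basis vectors of $\Gamma^{(t)}$ that lie in $\Gamma_{j-1}$. There are three kinds:

- A spare vector maps into $W$ by definition.
- A vector $\varepsilon_v$ with $\tau(v)<t$ equals $\nu(e^{h_v})$, where $h_v\in L_{\le t-1}\subseteq P_{j-1}$. The induction hypothesis applies.
- A marker of reduced level below $j$ is either some $\gamma_i$, or $\nu(e^p)$ with $p\in S+P_{j-1}$. It maps into $W$ by the definition of $\phi$, or by (9) and the induction hypothesis.

This proves (10). Taking $p=h_v$ for each $v\in X$ gives $W=\mathbb Q^X$. There are therefore at least $|X|$ spare vectors. □

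The valuation is used only in the proof. The program is never evaluated at the singularities $\chi_v=-1$.

## 5 From an execution to a partition

Return to the softplus network. By Lemma 3.2, $\tau(v)=\min\{t:h_v\in L_{\le t}\}$ is defined for every neuron. Order the neurons by nondecreasing $\tau$, breaking ties arbitrarily.

Let $Z_t$ be the set of neurons $v$ for which some $p\in L_t\cap\mathcal N$ has its last nonzero $u$-coefficient at $v$. By triangularity, $L_t\cap\mathcal N$ projects onto the coordinates $u_v$, $v\in Z_t$. Lemmas 2.2 and 3.3 show that $Z_t$ has a dominator of size at most $2M$. Define the exceptional set

$$
X_0=\{v\in N:v\notin Z_t\text{ for every }t\le\tau(v)\}.
$$

**Lemma 5.1 (Few exceptional neurons).** *$|X_0|\le2(\Delta+1)Mm$.*

*Proof.* Greedy colouring in topological order uses at most $\Delta+1$ colours. Let $X$ be a largest colour class within $X_0$, and let $A$ be the set of neurons that are predecessors of members of $X$. Then $A\cap X=\varnothing$, and Lemmas 3.1 and 3.2 verify the hypotheses of Proposition 4.1.

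Fix $t$. We find $\dim(L_t\cap S)$ elements of $E_t\cap\Bbbk_t$ that are algebraically independent over $\Bbbk$.

First choose a basis of $L_t\cap\operatorname{span}\{u_v:v\in X\}$ with integer coefficients. The last neuron $v$ occurring in a basis element belongs to $Z_t\cap X_0$, so $\tau(v)<t$. By the choice of order, the same inequality holds for all neurons occurring in it. The exponentials of these basis elements are monomials in the $\chi_v$ and belong to $E_t\cap\Bbbk_t$. Their exponent vectors are independent, so they are algebraically independent over $\Bbbk_A$.

Complete this basis to one of $L_t\cap S$, by elements

$$
p_i=\sum_{v\in X}c_{iv}u_v+\sum_{a\in A}c'_{ia}h_a.
$$

The rows of $(c'_{ia})$ are independent. Each $p_i$ is an affine form over $\Bbbk$ in the $h_a$, with coefficients $c'_{ia}+\sum_vc_{iv}w_{av}$. Here a missing edge has weight zero. Choose columns on which $(c'_{ia})$ is invertible. The corresponding minor of the full coefficient matrix is a rational combination of square-free weight products, with nonzero constant term. It is nonzero by genericity. Thus the $p_i\in E_t\cap\Bbbk_A$ are algebraically independent over $\Bbbk$.

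Together the two families have the required size and independence. Lemma 2.2 now gives

$$
\operatorname{trdeg}(E_t\Bbbk_t/\Bbbk_t)\le2M+\dim L_t-\dim(L_t\cap S).
$$

Every summand in (8) is at most $2M$. Hence $|X|\le2Mm$. □

*Proof of Theorem 1.1.* For $v\notin X_0$, let $t(v)$ be the first $t$ with $v\in Z_t$. For $v\in X_0$, put $t(v)=\tau(v)$. In both cases $t(v)\le\tau(v)$.

If $a\to v$ is an edge between neurons, Lemma 3.2(2) gives $\tau(a)\le t(v)$. To see this, apply it to an element witnessing $v\in Z_{t(v)}$, or to $h_v$ when $v\in X_0$. Thus $t(a)\le t(v)$.

List each class $\{v:t(v)=t\}$ in topological order. Cut it into as few consecutive pieces as possible, each containing at most $2M$ exceptional neurons. By Lemma 5.1, this gives pieces $W_1,\dots,W_\ell$ with

$$
\ell\le(\Delta+2)m
$$

and no backward edges. Each piece has a dominator $C_i$ of size at most $4M$, consisting of a dominator of the relevant $Z_t$ and the exceptional neurons in the piece.

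It remains to control the vertices with no successor in their part. Form $C_i'$ from the members of $C_i$ that are inputs or lie in earlier pieces, together with the predecessors of $C_i\cap W_i$ outside $W_i$. Then $|C_i'|\le4\Delta M$, and all its members precede $W_i$. It still dominates $W_i$, because an input path meets $C_i$ at or before its first vertex in $W_i$.

Let $O$ be the union of the sinks and all the $C_i'$. Every sink must be stored. Every input must be loaded, since some output has a nonzero derivative with respect to it by (6). By (4), there are at most $Mm$ inputs and at most $Mm$ sinks. Split each $O\cap W_i$ into as few chunks as possible of size at most $4\Delta M$. The number of chunks is at most

$$
\ell+\frac{|O|}{4\Delta M}\le2\ell+m.
$$

Begin a new partition with the inputs, in at most $m$ parts of size at most $M$. Then process the chunks in order of $i$. The next part consists of all unplaced vertices that lie in the chunk or have a path to it. The placed set always contains all ancestors of its members, so there are no backward edges. Every vertex is eventually placed, because $O$ contains the sinks.

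Each vertex of a new part has a path within that part to its chunk. Hence only chunk vertices can lack a successor in the part. If the chunk lies in $W_i$, then $C_i'$ has already been placed. An input path to the new part extends within the part to $W_i$, so it meets $C_i'$ before entering the part. Thus $C_i'$ dominates the part.

After discarding empty parts, we have a $4\Delta M$-partition with at most $2\ell+2m\le(2\Delta+6)m$ parts. Equation (4) gives (2). □

## 6 Softplus attention

We use [Mau, Lemma 5.1] in the following form. If $B$ linearly independent real combinations of the scores $q_i\cdot k_j$ have generic Jacobian rank $\rho$, then

$$
B\le\rho+\frac{\rho^2}{4d^2}.\tag{11}
$$

*Proof of Theorem 1.3.* Put $u_{ij}=q_i\cdot k_j$. These are linearly independent polynomials. The second paragraph of the proof of Lemma 3.1 shows that the $u_{ij},h_{ij}$ form a tower. Thus the $\chi_{ij}$ and $h_{ij}$ are algebraically independent over $\Bbbk=\mathbb R(Q,K,V)$.

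Append their direct evaluation to the path, and let $\psi$ vanish on the original space $P$. Write $H_i=\sum_jh_{ij}$. Since the outputs lie in the original field,

$$
0=D_\psi Y_{i1}=\sum_jV_{j1}\,D_\psi(h_{ij}/H_i),
\qquad
D_\psi h_{ij}=\psi(h_{ij})-s_{ij}\psi(u_{ij}).
$$

The coefficients of the $V_{j1}$ lie in $\mathbb R(\chi,h)$, over which the $V_{j1}$ are algebraically independent. Each coefficient is therefore zero, so $D_\psi h_{ij}/h_{ij}$ does not depend on $j$. Since $n\ge2$, algebraic independence forces $\psi(h_{ij})=\psi(u_{ij})=0$. Hence all $u_{ij}$ and $h_{ij}$ belong to $P$.

Nonzero combinations of the scores are exponential, because they lie in $\Bbbk$. Apply Proposition 4.1 with $X=[n]^2$ and $A=\varnothing$. Lemma 2.2 and equation (11) give

$$
n^2\le\sum_t\bigl(2M+\dim(L_t\cap S)\bigr)\le m\left(4M+\frac{M^2}{d^2}\right)\le\frac{5mM^2}{d^2}.
$$

Thus $I\ge n^2d^2/(5M)-M$. Storing the output also gives $I\ge nd$.

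If $M\le nd/4$, the first bound is at least $n^2d^2/(8M)$, and the two bounds combine to give the constant $1/9$. If $M>nd/4$, then $nd+n^2d^2/M<5nd\le5I$.

For the upper bound, use the schedule of [DFE+22], in the form given in [Mau, Appendix B], and replace each scalar exponential by softplus. □

## 7 Activations without a logarithm

We now replace the valuation by a second-derivative inequality for two groups of epochs. Applying it along a binary tree causes the logarithmic loss.

*Proof of Theorem 1.4.* The matching and genericity give a nonzero maximal minor of the weight matrix. Hence the linear parts of the $u_v$ are independent over $\mathbb R$, as forms in the symbols $h_a$. By induction in topological order, the $u_v$ form a tower. The $\chi_v=e^{u_v}$ are therefore algebraically independent over $\Bbbk$.

The function $s_v=\sigma'(u_v)=\chi_vg'(\chi_v)$ is a nonconstant rational function of $\chi_v$. Thus $\sigma''(u_v)\ne0$ as a function, and (6) holds. Lemma 3.3 remains valid for subspaces of $S=\operatorname{span}\{u_v:v\in N\}$. We now have $D_\psi h_v=s_v(D_\psi u_v-\psi(u_v))$, so the proof of Lemma 3.2(1) gives $S\subseteq P$.

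**Formal Hessians.** Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbb R$. In the rest of this proof, spans of differentials are over $F$. Put

$$
\omega(p)=\mathrm dp-\mathrm d(e^p)/e^p.
$$

By Lemma 2.1 and triangularity, the $\mathrm dx_i$ and $\omega(b_j)$ form a basis of $\Omega$. Define $\nabla:\Omega\to\Omega\otimes\Omega$ to vanish on this basis, with $\nabla(a\xi)=\mathrm da\otimes\xi+a\nabla\xi$. Extend $p\mapsto\mathrm dp$ and $H(p)=\nabla\mathrm dp$ linearly to $S\otimes F$. The first map is injective, since the $\mathrm dh_a$ are independent and the weight matrix has the minor found above.

The forms $\zeta_v=\mathrm d\chi_v/\chi_v=\mathrm du_v-\omega(u_v)$ are independent. Their span $\mathcal Z$ lies in the span of $\omega(S)$ and the $\mathrm dx_i$, by induction along $G$. From $\mathrm dh_a=s_a\zeta_a$ we obtain

$$
H(u_v)=\sum_{a\to v,\ a\in N}w_{av}\bigl(\sigma''(u_a)\,\zeta_a\otimes\zeta_a+s_aH(u_a)\bigr).
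$$

Every $H(p)$ is therefore diagonal in the $\zeta_a$. For $p=\sum c_vu_v$, the last neuron $a$ with $\sum_vc_vw_{av}\ne0$ gives a nonzero diagonal entry. Hence $H(p)=0$ implies $\mathrm dp\in\operatorname{span}\{\mathrm dx_i\}$.

**A group of epochs.** Let $\Omega_t$ be the span of $\mathrm dE_t$. By Lemma 2.2, a basis of $\omega(L_t)$ extends to a basis of the differentials of $E_t$ by at most $2M$ forms $\mathrm dz_i$, with $z_i\in E_t$. For $p\in L_t$, the coefficients of $\mathrm dp$ in this basis belong to $E_t$. Therefore

$$
\nabla\mathrm dp\in\Omega_t\otimes\Omega_t+\operatorname{span}\{\nabla\mathrm dz_i\}.\tag{12}
$$

For a set $\mathcal T$ of epochs, let $L_{\mathcal T}$ and $\Omega_{\mathcal T}$ denote the corresponding sums, and put $\beta(\mathcal T)=\dim(S\cap L_{\mathcal T})$. The span of $\omega(L_{\mathcal T})$ has codimension at most $2M|\mathcal T|$ in $\Omega_{\mathcal T}$. It follows that

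$$
\dim(\Omega_{\mathcal T}\cap\operatorname{span}\{\mathrm dx_i\})\le2M|\mathcal T|,
\qquad
\dim(\Omega_{\mathcal T}\cap\mathcal Z)\le\beta(\mathcal T)+2M|\mathcal T|.\tag{13}
$$

The first inequality bounds the kernel of $H$ on $(S\cap L_{\mathcal T})\otimes F$. By (12), the image of $H$ on this space meets $\sum_{t\in\mathcal T}\Omega_t\otimes\Omega_t$ in dimension at least $\beta(\mathcal T)-4M|\mathcal T|$. A generic element of this intersection has at least that many nonzero diagonal entries. Call it $H_{\mathcal T}$.

**The recursion.** If $\mathcal T=\{t\}$, then $\zeta_a\in\Omega_t$ for each nonzero diagonal entry of $H_{\mathcal T}$. Passing from differentials to ordinary gradients sends $\zeta_a$ to the gradient of $u_a$. Lemmas 2.2 and 3.3 give these neurons a dominator of size at most $2M$. Thus

$$
\beta(\{t\})\le U_G(2M)+4M.
$$

If $\mathcal T$ is the disjoint union of $\mathcal T_1$ and $\mathcal T_2$, then $H_{\mathcal T}$ vanishes in $(\Omega/\Omega_{\mathcal T_1})\otimes(\Omega/\Omega_{\mathcal T_2})$. It also lies in $\mathcal Z\otimes\mathcal Z$, so its rank is at most $\dim(\Omega_{\mathcal T_1}\cap\mathcal Z)+\dim(\Omega_{\mathcal T_2}\cap\mathcal Z)$. By (13),

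$$
\beta(\mathcal T)\le\beta(\mathcal T_1)+\beta(\mathcal T_2)+6M|\mathcal T|.
$$

Summing over a balanced binary tree of epochs gives

$$
|N|=\beta([m])\le m\bigl(U_G(2M)+4M+6M\lceil\log_2m\rceil\bigr).
$$

If $m\le|N|$, replace $\log_2m$ by $\log_2|N|$ and use (4). If $m>|N|$, equation (4) alone gives the theorem. □

## 8 What the bounds do not cover

Theorem 1.1 transfers bounds proved through partitions. We do not show that the optimal cost of $f_G$ equals the pebbling cost for every graph, or that pebbling bounds on space transfer.

Genericity excludes rational weights and weights shared between edges. In particular, the stencils have variable coefficients. All results concern exact real outputs, and none is a bound for approximation or finite precision.

Proposition 4.1 depends on the logarithm in the target function, so it does not improve the bound for softmax attention. We also do not know whether the logarithmic term in Theorem 1.4 is necessary. It makes that theorem uninformative for the butterfly.

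## A The three graphs

Every input must be loaded. If $M$ is at most the number of inputs, then $I\ge M$. Since $\pi_G(B)\ge|G|/U_G(B)$, where $|G|$ counts vertices, Theorem 1.1 gives

$$
2I\ge\frac{M|G|}{(2\Delta+6)\,U_G(4\Delta M)}.
$$

It remains to bound $U_G$ and give schedules. Evaluating one neuron needs only a constant number of scratch registers.

**Butterfly.** Here $n$ is a power of two, and the graph is that of the radix-two FFT. The bound $U_G(B)\le2B\log_2B$, for $B\ge2$, is due to [HK81]; see also [BSS17]. Evaluating $\Theta(\log M)$ levels per pass gives the matching upper bound.

**Matrix product.** The inputs are $a_{ik},b_{kj},c_{ij0}$, with indices in $[n]$. The neuron $c_{ijk}$ has predecessors $a_{ik}$, $b_{kj}$, and $c_{ij,k-1}$.

If a dominated neuron $c_{ijk}$ is outside the dominator, then the dominator contains $a_{ik}$, $b_{kj}$, and a vertex of the chain indexed by $(i,j)$. The Loomis–Whitney inequality gives $U_G(B)\le B+B^{3/2}$. For the upper bound, retain a block of $c$-values of side $\Theta(\sqrt M)$ and scan $k$.

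**Stencil.** The vertices are $(z,\ell)$, with $z\in(\mathbb Z/n)^\delta$, $n\ge3$, and $0\le\ell\le T$. For $\ell\ge1$, the predecessors are the $(z',\ell-1)$ with $z'$ equal or adjacent to $z$.

Let a dominator have size $B\le n^\delta/2$, with $d_\ell$ vertices at time $\ell$. Let it dominate $a_\ell$ vertices at that time. The vertical paths are disjoint, so $a_\ell\le B$. A dominated neuron outside the dominator has all its predecessors dominated.

By the isoperimetric inequality for the grid [BL91], a nonempty set of $a\le n^\delta/2$ sites has at least $c\,a^{1-1/\delta}$ sites with a neighbour outside it, where $c>0$ depends only on $\delta$. Since $a^{1-1/\delta}\ge a/B^{1/\delta}$ for $1\le a\le B$,

$$
a_0\le d_0,\qquad a_\ell\le a_{\ell-1}-c\,a_{\ell-1}/B^{1/\delta}+d_\ell.
$$

Summation gives $U_G(B)=O(B^{1+1/\delta})$. Overlapping tiles of side $\Theta(M^{1/\delta})$, advanced for $\Theta(M^{1/\delta})$ steps per pass, give the upper bound.

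The last two graphs satisfy the matching condition of Theorem 1.4. Assign $c_{ij,k-1}$ to $c_{ijk}$, and assign $(z,\ell-1)$ to $(z,\ell)$.

## References

[Abe80] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

[Ax71] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[Bes40] A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15, 1940.

[BL91] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica* 11, 1991.

[BRZ18] J. Blocki, L. Ren, and S. Zhou. Bandwidth-hard functions: reductions and lower bounds. *CCS*, 2018. Revised with P. Liu, IACR ePrint 2018/221.

[BSS17] G. Bilardi, M. Scquizzato, and F. Silvestri. A lower bound technique for communication in BSP. arXiv:1707.02229.

[CM24] J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.

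[DD18] J. Demmel and G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[DFE+22] T. Dao, D. Y. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.

[EP05] A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[GV85] I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58, 1985.

[HK81] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[Mau] S. Mausberg. An I/O lower bound for exact attention. Preprint.

[Ris79] R. H. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.

[Str69] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[SY24] B. Saha and C. Ye. The I/O complexity of attention, or how optimal is FlashAttention? arXiv:2402.07443.
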